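# A Short Proof that the Edge-Maximal Strongly Structurally Controllable Networks are the Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns directed linear networks with a fixed set of control nodes, nonzero off-diagonal edge weights, and arbitrary diagonal entries. Mousavi, Haeri, and Mesbahi proved that, with self-loops counted as edges, the edge-maximal strongly structurally controllable networks are exactly those on what they call perfect graphs. We give a short proof whose only outside ingredient is the eigenvector test for controllability. For each edge missing from a perfect graph, we name a set of nodes such that, once the edge is added, suitable weights keep the sum of their states constant. The proof needs neither an edge count nor a comparison of forcing processes. The tight bounds on edge additions and deletions are then recovered. Finally, the corresponding controllability condition for networks with piecewise-continuous weights and time-varying structure is proved directly.

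**Index Terms.** Strong structural controllability; zero forcing sets; edge perturbations; time-varying networks.

## I. Introduction

A network is strongly structurally controllable (SSC) when it is controllable for every admissible choice of its weights. This property, called ss-controllability, goes back to Mayeda and Yamada [2]. For linear time-invariant (LTI) networks with arbitrary diagonal entries, [3] showed that it holds exactly when the control nodes form a zero forcing set (ZFS). More general patterns were subsequently treated in [4].

Adding an edge can destroy ss-controllability. In [1], Mousavi, Haeri, and Mesbahi determined the SSC networks that tolerate no further edge: they are the *perfect graphs*, built from node-disjoint chains and a time function [1, Theorem 5]. We regard this as the main theorem of [1], where it underlies the formula for the number of edges that can safely be added. Its proof combines the theorem of [3], two theorems relating chains to zero forcing, a uniqueness result for time functions, and a long lemma that rebuilds a forcing process after an edge is inserted.

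The shortest alternative that we know of is by counting. An upper bound on the number of edges in terms of the zero forcing number was given in [5]. Abbas et al. [6] present an augmentation algorithm, show that it preserves the forcing process, count the edges of its output, and match this with a count of the edges that every competing graph must omit. Together with the theorem of [3], this yields the maximality of perfect graphs. Their result also covers control sets that force only part of the network. For certain undirected designs, [7] argues maximality by showing that an extra edge disrupts a unique forcing process.

In this paper, we instead write down the uncontrollable system. The edges missing from a perfect graph form a triangle $\{(u_i,v_j): i<j\}$, where $v_1,\ldots,v_r$ are the nodes without inputs. When $(u_i,v_j)$ is added, no node has exactly one out-neighbor in $\{v_i,\ldots,v_r\}$. The weights can therefore be chosen so that $x_{v_i}+\cdots+x_{v_r}$ is constant. This observation replaces the uniqueness result and the long lemma of [1], as well as the two counts of [6]. The theorem of [3] is not assumed, and it comes out as a corollary.

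We note that our two lemmas rest on known ideas. Lemma 1 is the basic zero forcing argument of [8], applied to an eigenvector. The choice of weights in Lemma 2 occurs in the proof of [3, Theorem IV.4], and the sets involved are the directed version of *forts* [9]. Our contribution is the reduction of the main theorem to these two facts, through an explicit fort for each missing edge.

In §II we fix the notation, and in §III we prove the two lemmas and restate the definitions of [1] in terms of lists of pairs. §IV proves the main theorem and then treats critical edge-sets. §V gives a direct proof of the result of [1] on linear time-varying (LTV) networks, and §VI contains closing remarks. The procedures of [1] for combining networks are not considered.

## II. Notation and Preliminaries

*Notation:* All graphs are directed, have node set $V=\{1,\ldots,n\}$, and may contain self-loops. Thus $E(G)\subseteq V\times V$. The set of out-neighbors of $u$ is $N_G(u)=\{v:(u,v)\in E(G)\}$. We write $G\subseteq H$ when $E(G)\subseteq E(H)$, and use $G+E'$ and $G-E'$ for the addition and deletion of a set of edges. The qualitative class of $G$ is

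$$\mathcal Q(G)=\{A\in\mathbb R^{n\times n}:\ \text{for } v\ne u,\ A_{vu}\neq0\Leftrightarrow (u,v)\in E(G)\}.$$

No restriction is placed on the diagonal of $A$.

### A. Problem setup

Fix a set $V_C\subseteq V$ of $m\ge1$ control nodes, and put $r=n-m$. Let the columns of $B$ be the standard basis vectors indexed by $V_C$. With input $\mu$, the network evolves as

$$\dot x(t)=Ax(t)+B\mu(t). \tag{1}$$

The matrix $A$ is constant except in §V.

**Definition 1:** A graph $G$, or the network on it, is *SSC* if $(A,B)$ is controllable for every $A\in\mathcal Q(G)$.

In §III and §IV, the only result used without proof is the Popov–Belevitch–Hautus test.

**Proposition 1 ([10]):** The pair $(A,B)$ is controllable if and only if there are no $\lambda\in\mathbb C$ and nonzero $y\in\mathbb C^n$ with $y^TA=\lambda y^T$ and $y^TB=0$.

## III. Zero Forcing Sets

Color the control nodes black and all other nodes white. A black node with exactly one white out-neighbor may *force* that neighbor, turning it black. The set $V_C$ is a *ZFS* if some sequence of forces turns every node black. We record such sequences as follows.

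**Definition 2:** A *list* is a sequence $\mathcal F=((u_1,v_1),\ldots,(u_r,v_r))$ in which $v_1,\ldots,v_r$ enumerate $V\setminus V_C$, the nodes $u_1,\ldots,u_r$ are distinct, and

$$u_i\notin W_i:=\{v_i,\ldots,v_r\},\qquad 1\le i\le r.$$

It is a *list of forces of $G$* if

$$N_G(u_i)\cap W_i=\{v_i\},\qquad 1\le i\le r. \tag{2}$$

Here $W_i$ is the set of white nodes just before the $i$th force. Condition (2) already makes the $u_i$ distinct: for $i<j$, the node $v_j$ is an out-neighbor of $u_j$ but not of $u_i$. Thus, saying that $V_C$ is a ZFS of $G$ is the same as saying that $G$ has a list of forces.

The next two lemmas give a certificate for ss-controllability and a certificate for its failure.

**Lemma 1:** A graph $G$ that has a list of forces is SSC.

*Proof:* Let $A\in\mathcal Q(G)$, and suppose that $y\neq0$ satisfies $y^TA=\lambda y^T$ and $y^TB=0$. Since $y$ vanishes on $V_C$, there is a least $i$ with $y_{v_i}\ne0$. Then $y$ vanishes outside $W_i$, and in particular at $u_i$. By (2),

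$$0=\lambda y_{u_i}=\sum_{w\in W_i}y_wA_{wu_i}=y_{v_i}A_{v_iu_i}\neq0.$$

This contradiction and Proposition 1 prove the claim. ∎

**Lemma 2:** Let $W\subseteq V\setminus V_C$ be nonempty. If no node outside $W$ has exactly one out-neighbor in $W$, then $G$ is not SSC.

*Proof:* We choose $A\in\mathcal Q(G)$, one column at a time, so that $\sum_{w\in W}A_{wu}=0$ for every $u$. For $u\in W$, use the free diagonal entry $A_{uu}$. For $u\notin W$, either there are no edges from $u$ to $W$, or there are $d\geq2$ of them, and we give them the weights $1,\ldots,1,1-d$. As $W$ contains no control node, (1) gives $\frac{d}{dt}\sum_{w\in W}x_w=0$ for every input. Hence $(A,B)$ is not controllable. ∎

### A. Lists and $(\mathcal C,T)$-constructed graphs

We now recall the definitions of [1]. Let $\mathcal C$ be a set of node-disjoint chains (directed paths, possibly with one node) that cover $V$ and have $V_C$ as their set of sources. Write $E(\mathcal C)$ for the set of their edges. A *time function* is a map $T:V\to\{1,\ldots,r+1\}$ that equals $1$ on the sources, is injective on the other nodes, and strictly increases along each chain. Put $T_{\max}(u)=T(v)-1$ if $(u,v)\in E(\mathcal C)$, and $T_{\max}(u)=r+1$ if $u$ is the last node of its chain.

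**Definition 3 ([1]):** The class $\mathcal G^{\mathcal C,T}$ of *$(\mathcal C,T)$-constructed graphs* consists of the graphs that contain $E(\mathcal C)$ and no other pair $(u,v)$ with $T_{\max}(u)<T(v)$. Its largest member, which contains every pair with $T_{\max}(u)\ge T(v)$, is the *perfect graph* $\mathcal G^{\mathcal C,T}_{\rm perf}$.

A pair $(\mathcal C,T)$ is a list in different notation. Given $(\mathcal C,T)$, the $r$ non-sources have the times $2,\ldots,r+1$. Let $v_i$ be the node with time $i+1$, and let $u_i$ be its predecessor in its chain. The $u_i$ are distinct and $T(u_i)\le i$, so this is a list. Conversely, given a list, put $T=1$ on $V_C$ and $T(v_i)=i+1$. The edges $(u_i,v_i)$ have distinct tails and distinct heads, and $T$ increases along them. Hence they partition $V$ into chains with sources $V_C$.

Under this correspondence, $T_{\max}(u_i)=i$, while $T_{\max}=r+1$ at all other nodes. Therefore $T_{\max}(u)<T(v)$ holds exactly when $u=u_i$ and $v\in W_i$ for some $i$. Definition 3 now reads

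$$G\in\mathcal G^{\mathcal C,T}\iff \mathcal F\text{ is a list of forces of }G\iff E(\mathcal C)\subseteq E(G)\subseteq E(\mathcal G^{\mathcal C,T}_{\rm perf}), \tag{3}$$

where

$$E(\mathcal G^{\mathcal C,T}_{\rm perf})=(V\times V)\setminus\{(u_i,v_j):1\le i<j\le r\}. \tag{4}$$

## IV. Robustness of SS-Controllability

We can now prove the main theorem.

**Theorem 1 ([1, Theorem 5]):** Let $V_C$ be a ZFS of $G$. The following are equivalent.

1. For every $e\in(V\times V)\setminus E(G)$, the graph $G+\{e\}$ is not SSC.
2. $G=\mathcal G^{\mathcal C,T}_{\rm perf}$ for some set of node-disjoint chains $\mathcal C$ with sources $V_C$ and some time function $T$.

*Proof:* Assume 1), and let $(\mathcal C,T)$ correspond to a list of forces of $G$. By (3), $G\subseteq\mathcal G^{\mathcal C,T}_{\rm perf}$. If an edge $e$ of this perfect graph were missing from $G$, then $G+\{e\}$ would have the same list of forces, and would be SSC by Lemma 1. Hence 2) holds.

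Assume 2), and let $e\notin E(G)$. By (4), $e=(u_i,v_j)$ with $i<j\le r$, and in $G+\{e\}$:

- the nodes $u_1,\ldots,u_{i-1}$ have no out-neighbor in $W_i$;
- the node $u_i$ has both $v_i$ and $v_j$ as out-neighbors;
- every other node has both $v_i$ and $v_{i+1}$ as out-neighbors.

By Lemma 2 with $W=W_i$, the graph $G+\{e\}$ is not SSC. ∎

For example, let $n=4$, $V_C=\{1\}$, and $\mathcal F=((1,2),(2,3),(3,4))$. The perfect graph omits only $(1,3)$, $(1,4)$, and $(2,4)$. If we add $(2,4)=(u_2,v_3)$, the proof selects $W_2=\{3,4\}$. Indeed, the new graph admits the equations

$$\dot x_3=x_2-x_3+x_4,\qquad \dot x_4=-x_2+x_3-x_4,$$

under which no input can change $x_3+x_4$.

Next, we turn to perturbations of several edges. For these we use the converse of Lemma 1.

**Corollary 1 ([3]):** A graph $G$ is SSC if and only if it has a list of forces.

*Proof:* One direction is Lemma 1. For the other, let $G$ be SSC and put $W_1=V\setminus V_C$. As long as $W_i\ne\emptyset$, Lemma 2 provides a node $u_i\notin W_i$ with exactly one out-neighbor $v_i$ in $W_i$. Put $W_{i+1}=W_i\setminus\{v_i\}$. The resulting sequence satisfies (2). ∎

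**Definition 4 ([1]):** Let $G$ be SSC. A set $E^*\subseteq(V\times V)\setminus E(G)$ is *additive* if $G+E'$ is SSC for all $E'\subseteq E^*$. A set $E^*\subseteq E(G)$ is *subtractive* if $G-E'$ is SSC for all $E'\subseteq E^*$. The largest cardinalities of such sets are denoted by $n^c_{\rm add}(G)$ and $n^c_{\rm sub}(G)$, and the sets attaining them are called *critical*.

**Theorem 2 ([1, Theorem 6 and Proposition 3]):** Let $G$ be SSC, and let $(\mathcal C,T)$ be any pair with sources $V_C$ such that $G\in\mathcal G^{\mathcal C,T}$. Then $E(\mathcal G^{\mathcal C,T}_{\rm perf})\setminus E(G)$ is a critical additive set, and $E(G)\setminus E(\mathcal C)$ is a critical subtractive set. Their sizes are

$$n^c_{\rm add}(G)=\tfrac12n(n+1)+\tfrac12m(2n-m-1)-|E(G)|,\qquad n^c_{\rm sub}(G)=|E(G)|-n+m.$$

*Proof:* The two sets are respectively additive and subtractive by (3) and Lemma 1. By Corollary 1, (3), and (4), every SSC graph has at least $r$ and at most $n^2-\binom r2$ edges. Adding the first set attains the upper bound, and deleting the second attains the lower bound, so both are critical. The formulas follow from $r=n-m$ and

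$$n^2-\binom{n-m}{2}=\tfrac12n(n+1)+\tfrac12m(2n-m-1).$$

∎

The count of the $\binom r2$ missing edges is the one used in [6, Theorem 3.4].

We have not needed the long lemma [1, Lemma 1]. For completeness, we show that it also follows from Lemma 2: it is the case $U=L+\{e\}$ of the next proposition. The proposition can alternatively be deduced from [4, Theorem 12].

**Proposition 2:** Let $L\subseteq U$, and suppose that every graph $H$ with $L\subseteq H\subseteq U$ is SSC. Then $L$ and $U$ have a common list of forces.

*Proof:* Fix a nonempty $W\subseteq V\setminus V_C$. Define $H$ by $N_H(u)=N_U(u)$ if $|N_L(u)\cap W|=1$, and $N_H(u)=N_L(u)$ otherwise. Since $H$ is SSC, Lemma 2 gives a node $u\notin W$ with $|N_H(u)\cap W|=1$. This node must fall under the first case, so $N_L(u)\cap W=N_U(u)\cap W=\{v\}$ for some $v$. Starting from $W=V\setminus V_C$, record $(u,v)$, delete $v$ from $W$, and repeat. The resulting list satisfies (2) in both graphs. ∎

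**Remark 1:** Apply Proposition 2 with $(L,U)=(G,G+E^*)$ or $(G-E^*,G)$. By (3), every additive or subtractive set $E^*$ is contained in one of the corresponding sets of Theorem 2. Hence, as $(\mathcal C,T)$ varies, that theorem produces all critical sets.

## V. Controllability of LTV Networks

Now let the matrix $A=A(t)$ in (1) be piecewise continuous, with transition matrix $\Phi$, and fix $t_0<t_1$. Controllability on $[t_0,t_1]$ means that any state at time $t_0$ can be steered to any state at time $t_1$. We replace Proposition 1 by the following standard criterion, used in [11] for networks with a fixed structure.

**Proposition 3 ([10], [11]):** The system is controllable on $[t_0,t_1]$ if and only if $\nu=0$ is the only vector in $\mathbb R^n$ with $\nu^T\Phi(t_1,t)B=0$ for almost every (a.e.) $t\in[t_0,t_1]$.

The argument of Lemma 1 then carries over, with a time derivative in place of the eigenvalue.

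**Theorem 3 ([1, §VI]):** Let $\mathcal C$ be a set of node-disjoint chains covering $V$, with an arbitrary set of sources $S$, and let $T$ be a time function for $\mathcal C$. Consider all piecewise-continuous $A(\cdot)$ such that, for a.e. $t$, we have $A(t)\in\mathcal Q(G_t)$ for some $G_t\in\mathcal G^{\mathcal C,T}$. All these systems are controllable on $[t_0,t_1]$ if and only if $S\subseteq V_C$.

*Proof:* Suppose that $s\in S\setminus V_C$. Take the constant matrix with weight $1$ on the chain edges and zeros elsewhere. Then $\dot x_s=0$, so this system is not controllable.

Suppose that $S\subseteq V_C$, and take the list corresponding to $(\mathcal C,T)$, with $S$ in place of $V_C$. Let $y(t)^T=\nu^T\Phi(t_1,t)$ satisfy $y^TB=0$ a.e. on $[t_0,t_1]$. Then $y$ is continuous, its coordinates in $S$ vanish identically, and $\dot y^T=-y^TA$ a.e.

If $\nu=y(t_1)\ne0$, there is a least $i$ such that $y_{v_i}$ is not identically zero on $[t_0,t_1]$. All coordinates outside $W_i$, including $y_{u_i}$, vanish identically. Since (2) holds in $G_t$,

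$$0=-\dot y_{u_i}(t)=y_{v_i}(t)A_{v_iu_i}(t)\quad\text{a.e.}$$

But $A_{v_iu_i}(t)\neq0$ a.e., so $y_{v_i}$ vanishes a.e., and hence everywhere by continuity. This contradiction shows that $\nu=0$, and Proposition 3 applies. ∎

**Remark 2:** The proof in [1] divides $[t_0,t_1]$ into finitely many intervals on which the zero-nonzero pattern is a.e. constant. The proof above needs no such division. It applies directly, for instance, when a non-chain edge has the continuous weight $\max\{0,t\sin(1/t)\}$ on $[0,1]$, with value $0$ at $t=0$. For this weight no such division exists.

## VI. Conclusion

We gave a short proof of the theorem of [1] that, for fixed control nodes and arbitrary diagonal entries, the edge-maximal SSC directed networks are the perfect graphs. An edge outside the triangle in (4) leaves the list of forces valid. An edge inside it, when added to the perfect graph, allows weights for which an explicit sum of states is conserved. The same two arguments gave the critical edge-sets and the controllability condition for time-varying structures within one class $\mathcal G^{\mathcal C,T}$.

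## References

[1] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of networks under time-invariant and time-varying topological perturbations," arXiv:1904.09960, 2019.

[2] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, no. 1, pp. 123–138, 1979.

[3] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automat. Contr.*, vol. 59, no. 9, pp. 2562–2567, 2014.

[4] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, "A unifying framework for strong structural controllability," arXiv:1903.03353, 2019.

[5] A. Berliner et al., "Path cover number, maximum nullity, and zero forcing number of oriented graphs and other simple digraphs," *Involve*, vol. 8, no. 1, pp. 147–167, 2015.

[6] W. Abbas, M. Shabbir, Y. Yazıcıoğlu, and X. Koutsoukos, "Edge augmentation with controllability constraints in directed Laplacian networks," arXiv:2105.06011, 2021.

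[7] P. I. Patel, J. Suresh, and W. Abbas, "Distributed design of controllable and robust networks using zero forcing and graph grammars," arXiv:2303.05596, 2023.

[8] AIM Minimum Rank–Special Graphs Work Group, "Zero forcing sets and the minimum rank of graphs," *Linear Algebra Appl.*, vol. 428, no. 7, pp. 1628–1648, 2008.

[9] B. Brimkov, C. C. Fast, and I. V. Hicks, "Computational approaches for zero forcing and related problems," *European J. Oper. Res.*, vol. 273, no. 3, pp. 889–903, 2019.

[10] E. D. Sontag, *Mathematical Control Theory: Deterministic Finite Dimensional Systems*, 2nd ed. New York: Springer, 1998.

[11] G. Reissig, C. Hartung, and F. Svaricek, "Strong structural controllability and observability of linear time-varying systems," *IEEE Trans. Automat. Contr.*, vol. 59, no. 11, pp. 3087–3092, 2014.
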